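# SLIDING-WINDOW ADAGRAD IS PROVABLY FASTER THAN SHUFFLING SGD: SHARP RATES WITHOUT STRONG GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdaGrad-window is known to reach gradient norm $\epsilon$ in $\tilde O(m^{5/2}r^2\epsilon^{-2})$ epochs of $m$ steps, given bounded gradients and strong growth with constant $r^2$. Shuffling SGD also has exponent two under strong growth, so this bound does not separate the methods. We replace both assumptions by a growth condition along a single descent direction, which leaves the noise in all other directions unrestricted. Under this condition, full-matrix AdaGrad-window with a tuned constant step has worst-case complexity $\Theta(mr^2\epsilon^{-2})$. Adding the usual damping term improves this to $O((r+\log m)\epsilon^{-2})$, which is sharp up to the additive logarithm. We also determine the dimension dependence of the diagonal version. On the same problem class, shuffling SGD needs $\Omega(\epsilon^{-3})$ epochs, even with bounded gradients, the best permutations, and the best epoch-wise step sizes up to the stability threshold.

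## 1 INTRODUCTION

This paper concerns stationary points of a finite sum

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

whose components are smooth but need not be convex. Practical solvers sweep through shuffled data and rescale each step by past gradients, as in AdaGrad (Duchi et al., 2011).

Huang et al. (2020) asked whether this rescaling gives a provable advantage. They introduced AdaGrad-window, a relative of GGT (Agarwal et al., 2019) that remembers the last $m$ mini-batch gradients. Assuming bounded gradients and the *strong growth condition* $\frac1n\sum_i\|\nabla f_i\|^2\le r^2\|\nabla f\|^2$, they obtained gradient norm $\tilde O(m^{5/4}rT^{-1/2})$ after $T$ epochs. They contrasted this with the $T^{-1/3}$ rate of shuffling SGD.

Under strong growth, however, shuffling SGD itself needs only $O(r\epsilon^{-2})$ epochs (Nguyen et al., 2021, Theorem 3). Later analyses of adaptive methods do not improve this exponent. Wang et al. (2023) obtain $O(\epsilon^{-2})$ for AdaGrad under strong growth, matching SGD. Shuffled RMSProp and Adam reach stationary points under strong growth and a neighborhood of them otherwise (Shi et al., 2021; Zhang et al., 2026). For shuffled Muon, Huang, Pu & Johansson (2026) prove $O(\epsilon^{-3})$.

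Table 1: Epochs needed for $\|\nabla f\|\le\epsilon$, for small $\epsilon$. Smoothness and initial-gap factors are omitted. Paired entries are full / diagonal.

| Algorithm | Assumptions (besides smoothness) | Epochs |
|---|---|---|
| Shuffling SGD, any order (Nguyen et al.) | strong growth | $O(r\epsilon^{-2})$ |
| Shuffling SGD, any order (Nguyen et al.) | bounded gradients | $O(\epsilon^{-3})$ |
| AdaGrad-window (Huang et al.) | strong growth, bounded gradients | $\tilde O(m^{5/2}r^2\epsilon^{-2})$ / $\tilde O(m^{5/2}d^3r^2\epsilon^{-2})$ |
| **AdaGrad-window (Theorems 2, 4)** | directional growth | $\Theta(mr^2\epsilon^{-2})$ / $\Theta(mdr^2\epsilon^{-2})$ |
| **With damping (Theorem 1)** | directional growth | $O((r+\log m)\epsilon^{-2})$ / $O((\sqrt d\,r+\log m)\epsilon^{-2})$ |
| **With damping (Theorem 4)** | directional growth | $\Omega(r\epsilon^{-2})$ / $\Omega(\sqrt d\,r\epsilon^{-2})$ |
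| **Shuffling SGD (Theorem 5)** | directional growth, bounded gradients | $\Omega(\epsilon^{-3})$ |

We show that AdaGrad-window needs much less than strong growth, and that its advantage over SGD appears on the larger problem class. Our contributions are these:

- We prove the $\epsilon^{-2}$ complexity when the noise is controlled along only one descent direction (Theorems 1–3). Neither bounded gradients nor interpolation is required. With damping, the polynomial dependence on $m$ disappears and the dependence on $r$ becomes linear.
- We prove lower bounds for both versions, with and without damping (Theorem 4). They match the upper bounds except for the logarithmic terms of Theorem 1.
- We prove that shuffling SGD needs $\Omega(\epsilon^{-3})$ epochs on the same class (Theorem 5). The gap between $T^{-1/2}$ and $T^{-1/3}$ thus becomes a separation under common assumptions.

**Other separations.** Jiang et al. (2024) separate AdaGrad from SGD by dimension factors, measuring gradients in the $\ell_1$ norm. Tao et al. (2026) separate Muon from SGD under a matrix-valued noise bound. Our separation concerns the exponent of $\epsilon$, uses the Euclidean norm, and holds for shuffled finite sums in the plane.

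## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-one vector. Inverses of singular matrices are pseudo-inverses. Put $\ell=\lfloor\log_2m\rfloor+1$. To treat both versions at once, set

$$\mathcal D(V)=V,\ \ p=1\quad\text{(full)},\qquad \mathcal D(V)=\operatorname{diag}(V),\ \ p=\sqrt d\quad\text{(diagonal)}.$$

**Sampling strategy.** The data are shuffled once and split into $m$ mini-batches of equal size, with average losses $F_1,\dots,F_m$. Each epoch visits them in this order. Our upper bounds hold for every outcome of the shuffle.

**AdaGrad-window.** With $g_{t,i}=\nabla F_i(x_{t,i})$ and $x_{t+1,1}=x_{t,m+1}$, the method is

$$x_{t,i+1}=x_{t,i}-\frac{\alpha_t}{\sqrt m}\big(\mathcal D(V_{t,i})+m\lambda^2I\big)^{-1/2}g_{t,i},\qquad V_{t,i}=\sum_{j>i}g_{t-1,j}g_{t-1,j}^\top+\sum_{j\le i}g_{t,j}g_{t,j}^\top .$$

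Huang et al. study the undamped case $\lambda=0$. The initial window is *empty* if $g_{0,j}=0$ and *filled* if $g_{0,j}=\nabla F_j(x_{1,1})$. Filling it costs one pass over the data.

## 3 MAIN RESULTS

**Assumptions.**

(A1) Each $\nabla f_i$ is $L$-Lipschitz, $f\ge f^*$, and $f(x_{1,1})-f^*\le\Delta$.

(A2) (*Directional growth*, with constants $r\ge1$ and $\sigma\ge0$.) Let $\Sigma(x)=\frac1n\sum_i\nabla f_i(x)\nabla f_i(x)^\top$. For each $x$ there is a unit vector $v$ such that

$$\langle v,\nabla f(x)\rangle\ge\tfrac12\|\nabla f(x)\|,\qquad v^\top\mathcal D(\Sigma(x))v\le r^2\|\nabla f(x)\|^2+\sigma^2 .$$

The vector $v$ may depend on $x$ and is unknown to the algorithm. Strong growth bounds the whole trace of $\Sigma(x)$, so it implies (A2) for both versions, with the same $r$ and $\sigma=0$. Table 1 refers to $\sigma=0$. Theorems 1–3 assume only (A1) and (A2).

**Theorem 1** (The convergence rate of damped AdaGrad-window). *Start from a filled window, and set $\alpha_t=\epsilon/(50pL)$ and $\lambda=r\epsilon+\sigma+\ell\epsilon/p$. Then $\min_{t\le T}\|\nabla f(x_{t,1})\|\le\epsilon$ whenever*

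$$T\ge\max\Big\{\ell^2,\ 2000\Big(pr+\frac{p\sigma}{\epsilon}+\ell\Big)\frac{L\Delta}{\epsilon^2}\Big\}. \tag{2}$$

For the full version with $\sigma=0$, the rate is $O(\sqrt{(r+\log m)L\Delta/T})$, however large the noise orthogonal to $v$ may be. The next theorem covers the original, undamped method.

**Theorem 2** (The convergence rate of undamped AdaGrad-window). *Let $\lambda=\sigma=0$ and $T\ge2$. For either initial window and any non-increasing positive steps,*

$$\min_{t\le T}\|\nabla f(x_{t,1})\|\le 8r\,\frac{\Delta+2p^2mL\sum_{t=1}^T\alpha_t^2}{\sum_{t=2}^T\alpha_t}. \tag{3}$$

*The choice $\alpha_t=\sqrt{\Delta/(2p^2mLT)}$ gives $46pr\sqrt{mL\Delta/T}$. The tuning-free choice $\alpha_t=1/(p\sqrt{mt})$ gives $16pr\sqrt{m/T}\,(\Delta+2L+2L\ln T)$.*

One may also reorder the mini-batches in every epoch. Define *AdaGrad-table* by letting $V_{t,i}$ be the sum, over the $m$ mini-batches, of the outer product of each one's most recent gradient. For a fixed order it coincides with AdaGrad-window.

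**Theorem 3** (The convergence rate under reshuffling). *Run AdaGrad-table from a filled window with arbitrary orders, $\alpha_t=\epsilon/(60\ell pL)$ and $\lambda=r\epsilon+\sigma$. Then $\min_{t\le T}\|\nabla f(x_{t,1})\|\le\epsilon$ whenever $T\ge1300\,\ell p\,(r+\sigma/\epsilon)L\Delta/\epsilon^2$.*

## 4 OVERVIEW OF ANALYSIS

This section derives Theorem 1. Appendix A proves the supporting Lemmas 3–5, and Appendix B proves Theorems 2 and 3.

Write $x_k=x_{t,i}$ for $k=(t-1)m+i-1$, and put $x_k=x_0$ for $-m\le k<0$. Let $e_k\in\mathbb R^m$ be the coordinate vector of the mini-batch used at step $k$. Let $H_k$ be the $d\times m$ matrix whose $j$-th column is $m^{-1/2}$ times the latest gradient of $F_j$, including step $k$. Thus $H_{-1}$ represents the initial window. Define

$$H(x)=m^{-1/2}[\nabla F_1(x),\dots,\nabla F_m(x)],\quad S(H)=(\mathcal D(HH^\top)+\lambda^2I)^{1/2},\quad P(H)=S(H)^{-1}H.$$

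Then $S(H)P(H)=H$, also when $\lambda=0$, and

$$x_{k+1}=x_k-\frac{\alpha_t}{\sqrt m}P(H_k)e_k,\qquad \nabla f(x)=\frac{H(x)\mathbf 1}{\sqrt m}. \tag{4}$$

With $S_x=S(H(x))$, we measure progress by $\Phi(x)=\nabla f(x)^\top S_x^{-1}\nabla f(x)$. We also use two standard consequences of (A1):

$$\|\nabla f(x_0)\|^2\le2L\Delta,\qquad f(x)-f^*\le2\Delta+L\|x-x_0\|^2. \tag{5}$$

The key lemma makes no assumption on the noise.

**Lemma 1.** *Assume (A1), a filled window, a constant step $\alpha$, and $\lambda\ge15\max\{\ell,p\}L\alpha$. For $T\ge\ell^2$,*

$$\frac1{mT}\sum_{k=0}^{mT-1}\Phi(x_k)\le\frac{4\Delta+8p^2L\alpha^2}{\alpha T}+\frac{122\,p^2L^2\alpha^2}{\lambda}. \tag{6}$$

*Proof of Theorem 1.* The chosen parameters satisfy the hypotheses of Lemma 1. Suppose $\|\nabla f(x_{t,1})\|>\epsilon$ for all $t\le T$. Lemma 4 below gives $\|\nabla f(x_k)\|\ge\epsilon-2pL\alpha=0.96\epsilon$ for all $k<mT$. Since $\lambda\ge r\epsilon+\sigma$, Lemma 2 gives

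$$\Phi(x_k)\ge\frac{(0.96\epsilon)^2}{4\sqrt2\,\lambda}\ge\frac{0.16\,\epsilon^2}{\lambda}.$$

By (5), $\epsilon^2\le2L\Delta$, so the right side of (6) is at most $201pL\Delta/(\epsilon T)+0.05\epsilon^2/\lambda$. Hence $T\le1828\,p\lambda L\Delta/\epsilon^3$, contradicting (2). ∎

### 4.1 LOWER BOUND OF $\Phi$

**Lemma 2.** *Under (A2), if $\|\nabla f(x)\|\ge g>0$, then $\Phi(x)\ge g^2/\big(4\sqrt{r^2g^2+\sigma^2+\lambda^2}\big)$.*

*Proof.* The bound increases with $g$, so take $g=\|\nabla f(x)\|$. Jensen's inequality gives $H(x)H(x)^\top\preceq\Sigma(x)$. Since $\nabla f(x)$ lies in the range of $S_x$, Cauchy–Schwarz gives

$$\frac{g^2}4\le\langle v,\nabla f(x)\rangle^2\le\Phi(x)\,v^\top S_xv\le\Phi(x)\sqrt{v^\top S_x^2v}\le\Phi(x)\sqrt{r^2g^2+\sigma^2+\lambda^2}.\qquad∎$$

The upper bounds use (A2) only through this lemma.

### 4.2 UPPER BOUND OF THE WINDOW ERROR

Following Huang et al., we compare the moving preconditioner with a frozen one through their square roots. We use the Frobenius norm, because changing $j$ columns then costs a factor $\sqrt j$.

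**Lemma 3.** *For all $\lambda\ge0$ and all $H,H'$, we have $\|P(H)\|\le p$ and*

$$\|S(H)-S(H')\|\le\sqrt2\,\|H-H'\|_F,\qquad \|S(H)(P(H')-P(H))\|\le\tfrac52\|H-H'\|_F .$$

By (4), $m$ consecutive steps move the iterate by at most $p\sqrt m\,\alpha$. With damping, a dyadic decomposition removes the factor $\sqrt m$.

**Lemma 4.** *In the setting of Lemma 1, $\|x_j-x_k\|\le2p\alpha$ whenever $|j-k|\le m$.*

For $j,k\ge0$, put $b_j=\|x_j-x_{j-m}\|$ and $B_k^2=\frac1m\sum_{j=k}^{k+m-1}b_j^2$.

**Lemma 5.** *In the setting of Lemma 1, for every $k\ge0$,*

$$x_{k+m}=x_k-\alpha S_{x_k}^{-1}(\nabla f(x_k)+\xi_k),\qquad \|\xi_k\|\le5pL\alpha+3\ell LB_k .$$

The logarithm $\ell$ multiplies only net displacements over a full cycle. These can be absorbed by applying the descent inequality at every starting index $k$.

*Proof of Lemma 1.* Let $S=S_{x_k}$ and $h=x_{k+m}-x_k$. As in analyses of shuffling SGD (Mishchenko et al., 2020), we polarize the inner product:

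$$\langle\nabla f(x_k),h\rangle=-\frac\alpha2\Phi(x_k)-\frac1{2\alpha}h^\top Sh+\frac\alpha2\xi_k^\top S^{-1}\xi_k .$$

Smoothness, $S\succeq\lambda I$ and $L\le\lambda/(15\alpha)$ now give

$$f(x_{k+m})\le f(x_k)-\frac\alpha2\Phi(x_k)-\frac{\lambda}{4\alpha}b_{k+m}^2+\frac{\alpha}{2\lambda}\|\xi_k\|^2 . \tag{7}$$

The last term is at most $\frac\alpha\lambda(25p^2L^2\alpha^2+9\ell^2L^2B_k^2)$. Sum over $0\le k<mT$. By Lemma 4,

$$\sum_kB_k^2\le\sum_{j=0}^{m-1}b_j^2+\sum_kb_{k+m}^2\le4mp^2\alpha^2+\sum_kb_{k+m}^2 .$$

Since $9\ell^2L^2\alpha/\lambda\le\lambda/(25\alpha)$, the terms $b_{k+m}^2$ have a negative total coefficient and can be dropped. The function values telescope to at most $\sum_{k=0}^{m-1}(f(x_k)-f^*)$. Applying (5) and Lemma 4 to this sum yields

$$\frac\alpha2\sum_k\Phi(x_k)\le m(2\Delta+4p^2L\alpha^2)+m(25T+36\ell^2)\frac{p^2L^2\alpha^3}{\lambda}.$$

Divide by $\alpha mT/2$ and use $T\ge\ell^2$. ∎

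## 5 COMPLEXITY ANALYSIS

An epoch costs $n$ component gradients, so Theorems 1 and 2 give the following counts.

**Corollary 1** (The computational complexity of AdaGrad-window). *Let $\sigma=0$ and $\epsilon^2\le L\Delta$. The undamped method reaches gradient norm $\epsilon$ within $O(np^2mr^2L\Delta\epsilon^{-2})$ gradient evaluations. The damped method does so within $O(n(pr+\ell)L\Delta\epsilon^{-2}+n\ell^2)$.*

The polynomial factors in these bounds are necessary.

**Theorem 4** (Lower bounds for AdaGrad-window). *Let $n=m$ be divisible by $4$, with the components visited in a prescribed order. Let $d\ge2$, $r\ge2$, $\sigma=0$ and $\epsilon^2\le L\Delta/(64r)$. Fix either version and any constant step $\alpha>0$. In each case below, some problem satisfying (A1) and (A2) has $\|\nabla f(x_{t,1})\|>\epsilon$ for all $t\le T$:*

*(i) any $\lambda\ge0$, a filled window, and $T=\lfloor prL\Delta/(2400\epsilon^2)\rfloor$;*

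*(ii) $\lambda=0$, an empty window, and $T=\lfloor p^2mr^2L\Delta/(4800\epsilon^2)\rfloor$.*

The proof is in Appendix C. Sharpness here refers to this algorithm, with constant steps and a worst-case order, on the class (A2). We do not claim optimality among all algorithms. Full-gradient and variance-reduced methods attain exponent two without a noise condition (Fang et al., 2018). Under strong growth itself, SGD with fresh random sampling needs fewer gradients in expectation (Vaswani et al., 2019; Nguyen et al., 2021).

## 6 THE DIRECTIONAL GROWTH CONDITION ASSUMPTION

### 6.1 FUNCTIONS SATISFYING THE ASSUMPTION

For the full version, with $v$ parallel to $\nabla f$ and $\sigma=0$, (A2) has the form of the inner product test of Bollapragada et al. (2018). Their convergence analysis adds a second test to control the orthogonal noise. We need no such control.

The constant in (A2) can be far smaller than the strong growth constant. Let $f_i(x)=\frac12\langle a_i,x\rangle^2$, where the $a_i$ enumerate $\{\pm1\}^d$. Then $\nabla f(x)=x$, and strong growth requires $r^2=d$. The full version of (A2) holds with $r^2=3$ and $v=x/\|x\|$, since $\frac1n\sum_i\langle a_i,v\rangle^4\le3$.

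Strong growth can also fail altogether. Take $f_i(u,z)=\tilde f_i(u)+h_i(z)$, where the $\tilde f_i$ satisfy strong growth and the $h_i$ are arbitrary smooth functions with sum zero. Both versions of (A2) hold with $\sigma=0$, although the components need have no common stationary point.

### 6.2 CONVERGENCE RATE OF SGD UNDER THE ASSUMPTION

Shuffling SGD is the iteration $x_{t,i+1}=x_{t,i}-\gamma_t\nabla f_{\pi_t(i)}(x_{t,i})$, where each $\pi_t$ is a permutation.

**Theorem 5** (Lower bounds for shuffling SGD). *Let $n=m\ge2$ and $\epsilon\le\min\{G/(8m),\,L\Delta/(640G)\}$. The problems below are defined on $\mathbb R^2$ and satisfy (A1) and $\|\nabla f_i\|\le G$.*

*(i) For each integer $1\le q\le m/2$, there is one problem satisfying the full version of (A2) with $r=1$ and $\sigma=0$ on which, for all permutations $\pi_t$ and all steps $\gamma_t\in[0,2/(qL)]$,*

$$\|\nabla f(x_{t,1})\|>\epsilon\qquad\text{for every }t\le10^{-5}\,\frac{q\,GL\Delta}{m^2\epsilon^3}.$$

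*(ii) Let $4\mid m$, and fix a cyclic order and any constant step $\gamma>0$. Some problem satisfying both versions of (A2) with $r=2$ and $\sigma=0$ has $\|\nabla f(x_{t,1})\|>\epsilon$ for every $t\le GL\Delta/(1600\epsilon^3)$.*

The proof is in Appendix D. In (i), the permutations and steps may be chosen with full knowledge of the problem. In particular, random reshuffling is covered, and $q=1$ allows all steps up to $2/L$. On the same problem, Theorem 1 needs only $O(\ell L\Delta\epsilon^{-2}+\ell^2)$ epochs, independently of $G$.

## 7 CONCLUSION

AdaGrad-window converges at rate $T^{-1/2}$ once the noise along one descent direction is proportional to the gradient. Under the same condition, shuffling SGD is limited to $T^{-1/3}$. Damping removes the polynomial dependence on the number of mini-batches. Two questions remain open: whether the additive $\log m$ is necessary, and whether the damping can be chosen without knowing $r$ and $\epsilon$.

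## APPENDIX A: PROOFS OF LEMMAS 3–5

*Proof of Lemma 3.* Write $S,P$ and $S',P'$ for the matrices associated with $H$ and $H'$. From $SP=H$ and $S'P'=H'$,

$$S(P'-P)=(H'-H)+(S-S')P'. \tag{8}$$

In the full version, $PP^\top=S^{-1}HH^\top S^{-1}\preceq I$. Araki & Yamagami (1981, Theorem 1) proved that

$$\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F .$$

Rectangular matrices are covered by zero padding. Taking $X=[H,\lambda I]^\top$ and $Y=[H',\lambda I]^\top$ bounds $S-S'$. Then (8) gives the last claim, since $1+\sqrt2\le\frac52$.

In the diagonal version, every row of $P$ and $P'$ has norm at most one, so $\|P\|\le\sqrt d$. The triangle inequality in each row gives $\|S-S'\|_F\le\|H-H'\|_F$. Since $S-S'$ is diagonal, $\|(S-S')P'\|_F\le\|S-S'\|_F$, and (8) applies again. ∎

The next lemma uses the classical dyadic argument of Rademacher and Menshov.

**Lemma 6.** *Let $z_1,\dots,z_q\in\mathbb R^m$ be orthonormal. Suppose matrices $W_0,\dots,W_q$ and a vector $w\in\mathbb R^q$ satisfy $\|W_j-W_i\|^2\le\sum_{i<a\le j}w_a^2$ for all $i<j$. Then*

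$$\Big\|\sum_{i=1}^q(W_i-W_0)z_i\Big\|\le\ell\sqrt m\,\|w\|.$$

*Proof.* Put $i_s=2^s\lfloor i/2^s\rfloor$. Since $q\le m<2^\ell$,

$$W_i-W_0=\sum_{s=0}^{\ell-1}(W_{i_s}-W_{i_{s+1}}).$$

Fix $s$ and group the indices $i$ by the value of $i_s$. A group $J$ contributes $(W_{i_s}-W_{i_{s+1}})\sum_{i\in J}z_i$, which has norm at most $\sqrt{|J|}\,(\sum_{i_{s+1}<a\le i_s}w_a^2)^{1/2}$. The intervals $(i_{s+1},i_s]$ of different groups are disjoint. By Cauchy–Schwarz, level $s$ contributes at most $\sqrt q\,\|w\|$. Sum over the $\ell$ levels. ∎

Step $j$ changes only the column of the window indexed by $e_j$, by at most $Lb_j/\sqrt m$. Any $m$ consecutive steps change distinct columns. Hence

$$\|H_j-H_i\|_F^2\le\frac{L^2}m\sum_{i<a\le j}b_a^2\qquad(0\le j-i\le m). \tag{9}$$

*Proof of Lemma 4.* Induct on the larger index $j$. Since $x_k=x_0$ for $k<0$, we may assume $0\le k<j\le k+m$. Put $q=j-k$, $W_i=P(H_{k-1+i})$ and $z_i=e_{k-1+i}$.

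By Lemma 3, $S\succeq\lambda I$ and (9), Lemma 6 applies with $w_i=5Lb_{k-1+i}/(2\lambda\sqrt m)$. The indices $k-1+i$ are less than $j$, so the induction hypothesis gives $\|w\|\le5pL\alpha/\lambda$. Also $\|W_0\sum_iz_i\|\le p\sqrt m$. Therefore (4) yields

$$\|x_j-x_k\|\le p\alpha+\alpha\ell\|w\|\le p\alpha\,(1+5\ell L\alpha/\lambda)\le2p\alpha.\qquad∎$$

*Proof of Lemma 5.* Let $S=S_{x_k}$. For $k-1\le j<k+m$, every column of $H_j$ was evaluated within $m$ steps of $x_k$. Lemma 4 thus gives $\|H_j-H(x_k)\|_F\le2pL\alpha$. By Lemma 3,

$$\|S\,S(H_j)^{-1}\|\le1+2\sqrt2\,pL\alpha/\lambda\le\tfrac65 .$$

Put $W_i=SP(H_{k-1+i})$ for $0\le i\le m$, and $z_i=e_{k-1+i}$ for $1\le i\le m$. Lemma 3 now gives

$$\|W_j-W_i\|\le3\|H_{k-1+j}-H_{k-1+i}\|_F,\qquad \|W_0-H(x_k)\|\le5pL\alpha .$$

Since $\sum_iz_i=\mathbf 1$, equation (4) shows that

$$\xi_k=\frac{(W_0-H(x_k))\mathbf 1}{\sqrt m}+\frac1{\sqrt m}\sum_{i=1}^m(W_i-W_0)z_i .$$

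The first term has norm at most $5pL\alpha$. By (9) and Lemma 6 with $w_i=3Lb_{k-1+i}/\sqrt m$, the second has norm at most $3\ell LB_k$. ∎

## APPENDIX B: PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Each step of epoch $t$ has length at most $p\alpha_t/\sqrt m$. Fix $t\ge2$, and put $x=x_{t,1}$ and $P=P(H(x))$. Every window $H_k$ of this epoch satisfies $\|H_k-H(x)\|_F\le pL\sqrt m\,\alpha_{t-1}$.

We have $\nabla f(x)=S_xP\mathbf 1/\sqrt m$ and $\|P\mathbf 1/\sqrt m\|\le p$. Lemma 3 therefore gives

$$|\langle\nabla f(x),(P(H_k)-P)e_k\rangle|\le\tfrac52p^2L\sqrt m\,\alpha_{t-1}.$$

Moreover, $\langle\nabla f(x),P\mathbf 1\rangle=\sqrt m\,\Phi(x)$ and $\|x_{t+1,1}-x\|\le p\sqrt m\,\alpha_t$. By smoothness and (4),

$$\alpha_t\Phi(x_{t,1})\le f(x_{t,1})-f(x_{t+1,1})+3p^2mL\alpha_{t-1}^2 .$$

Lemma 2 gives $\Phi\ge\|\nabla f\|/(4r)$, and (5) gives $f(x_{2,1})-f^*\le2\Delta+p^2mL\alpha_1^2$. Summing over $2\le t\le T$ proves (3). The two special cases follow from $\sum_{t=2}^T\alpha_t\ge T\alpha_T/2$. ∎

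*Proof of Theorem 3.* Equation (4) still holds, and $\lambda\ge15\max\{\ell,p\}L\alpha$. Redefine $b_j$ as the distance from $x_j$ to the previous evaluation point of the same mini-batch. Within an epoch, the $e_j$ are orthonormal and (9) holds.

We claim that any two of $x_{t,1},\dots,x_{t,m+1}$ are within distance $2p\alpha$. Repeat the induction of Lemma 4. The hypothesis now gives $b_j\le4p\alpha$, by passing through $x_{t,1}$. The resulting bound is $p\alpha(1+10\ell L\alpha/\lambda)\le2p\alpha$, which proves the claim.

Thus every gradient stored during epoch $t$ was evaluated within $2p\alpha$ of $x_{t,1}$. The proof of Lemma 5 applies at epoch starts and gives $\|\xi\|\le5pL\alpha+12\ell pL\alpha\le17\ell pL\alpha$. Derive (7) at epoch starts, drop its negative displacement term, and sum:

$$\frac1T\sum_{t=1}^T\Phi(x_{t,1})\le\frac{2\Delta}{\alpha T}+\frac{289}{3600}\,\frac{\epsilon^2}{\lambda}.$$

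If all these gradients exceeded $\epsilon$ in norm, Lemma 2 would bound the left side below by $\epsilon^2/(4\sqrt2\lambda)$. This forces $T\le1250\,\ell p\lambda L\Delta/\epsilon^3$, a contradiction. ∎

## APPENDIX C: PROOF OF THEOREM 4

As is customary (Safran & Shamir, 2020), we use different problems for small and large steps. Label the components in the order visited, and start at the origin. Define $\psi$ by $\inf\psi=0$ and

$$\psi'(u)=\min\Big\{2\epsilon,\ \frac L{8r}\Big(u+\frac\Delta{2\epsilon}\Big)_+\Big\}.$$

Then $\psi(0)\le\Delta$, and $\psi'(u)=2\epsilon$ for $u\ge-\Delta/(4\epsilon)$.

Write $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$, $\omega=\mathbf 1/\sqrt{d-1}$ and $y=\langle\omega,z\rangle$. We always verify (A2) with $v=(1,0)$, for which the two versions of (A2) agree. Let $\bar p=1$ in the full version and $\bar p=\sqrt{d-1}$ in the diagonal version, so that $\bar p\ge p/\sqrt2$.

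Every gradient entering the window will have the form $(c,0)$ or $(0,c\omega)$. The preconditioner is then block diagonal. A gradient of the first type changes only $u$, and one of the second type changes only $y$, by

$$-\frac{\alpha}{\sqrt m}\frac{c}{\sqrt{\sum c^2+m\lambda^2}}\qquad\text{and}\qquad-\frac{\bar p\,\alpha}{\sqrt m}\frac{c}{\sqrt{\sum c^2+m\bar p^2\lambda^2}}, \tag{10}$$

respectively. Each sum runs over the window's gradients of the same type.

**Small steps.** Let $a_i=0$ for $i\le m/2$. Let the remaining $a_i$ form $m/4$ pairs $(2-\beta,2+\beta)$, where $\beta=\sqrt{2r^2-4}\ge2$. The $a_i$ have mean $1$ and mean square $r^2$, and $|a_i|\le2r$. Thus $f_i=a_i\psi(u)$ satisfies (A1) and (A2).

While $\psi'=2\epsilon$, the first denominator in (10) is non-decreasing within an epoch, for either initial window. At the end of pair $j$ it is at least $4\epsilon r\sqrt j$. The first step of a pair does not lower $u$, and the whole pair lowers it by at most $2\alpha/(r\sqrt{mj})$. Summing over $j\le m/4$,

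$$u\text{ falls by at most }2\alpha/r\text{ over any initial part of an epoch.} \tag{11}$$

So the gradient norm equals $2\epsilon$ for all $t\le r\Delta/(8\epsilon\alpha)$. This proves (i) if $\alpha\le300\epsilon/(pL)$, and (ii) if $\alpha\le600\epsilon/(p^2mrL)$.

**Large steps in (i).** Define $\chi$ by $\chi(0)=0$ and $\chi'(u)=(2\epsilon-L|u|/8)_+$. Then $0\le\chi'\le\psi'$ and $|\chi|\le16\epsilon^2/L$. For $K>0$ and $Y\ge50\epsilon/L$, let the four successive quarters of the components be

$$-Ky,\qquad 2\psi(u)+2\chi(u)\cos\frac{\pi y}Y,\qquad Ky,\qquad 2\psi(u)-2\chi(u)\cos\frac{\pi y}Y. \tag{12}$$

Their mean is $\psi(u)$. The $uu$, $uy$ and $yy$ derivatives are bounded almost everywhere by $3L/8$, $0.26L$ and $0.13L$, so (A1) holds. The mean square of $\partial_uf_i$ is at most $2\psi'^2+2\chi'^2\le4\psi'^2$, so (A2) holds.

At $u=0$, the gradients in the second and fourth quarters have no $z$ component. Choose $K$ with $K^2\ge2\bar p^2\lambda^2$. By (10), each step in the first or third quarter moves $y$ by the same amount $s\ge\bar p\alpha/m$, which does not depend on $Y$. Set $Y=ms/4$. Since $\alpha>300\epsilon/(pL)$, we have $Y\ge50\epsilon/L$.

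The first quarter moves $(u,y)$ from $(0,0)$ to $(0,Y)$, where the gradients of the second quarter vanish. The third quarter returns to $(0,0)$, where those of the fourth vanish. Hence $u=0$ and $\|\nabla f\|=2\epsilon$ forever.

**Large steps in (ii).** Put $N=m/2$ and $\theta=5/(\bar pr\sqrt m)\le5/4$. Define $y_1=0$ and

$$y_{j+1}-y_j=\frac{\bar p\alpha}{\sqrt m}\,2^j\Big(\sum_{k=\max\{1,j-N+1\}}^j4^k\Big)^{-1/2}\ \ge\ \frac{\sqrt3\,\bar p\alpha}{2\sqrt m}.$$

Let $\tau$ interpolate the values $\tau(y_j)=j$ linearly for $1\le j\le NT+1$, and be constant outside this range. Set $f_i=a_i\psi(u+\theta y)+h_i(y)$, where $h_i(0)=0$ and

$$h_i'(y)=\begin{cases}4\epsilon\theta-\big(4\epsilon\theta+\zeta2^{\tau(y)}\big)\cos\dfrac{2\pi(\tau(y)-i)}N,&i\le N,\\[4pt]-2\epsilon\theta a_i,&i>N.\end{cases}$$

Here $\zeta>0$ is small. Since $N\ge2$, the cosines sum to zero, so $\sum_ih_i=0$ and $f=\psi(u+\theta y)$. Assumption (A2) holds because $\partial_uf_i=a_i\psi'$ and $1+\theta^2\le4$.

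For $i>N$, the smoothness constant is at most $2r(1+\theta^2)L/(8r)\le L$. For $i\le N$, it is at most

$$4\epsilon\theta\cdot\frac{2\pi}N\cdot\frac{2\sqrt m}{\sqrt3\,\bar p\alpha}+O(\zeta)\le\frac{581\,\epsilon}{p^2mr\alpha}+O(\zeta).$$

Since $\alpha>600\epsilon/(p^2mrL)$, this is at most $L$ for small enough $\zeta$. So (A1) holds.

We show by induction that $u+\theta y\ge0$ throughout the first $T$ epochs. The $j$-th step that uses an index $i\le N$ is taken at $y_j$, with $i\equiv j\pmod N$. Its gradient is $(0,-\zeta2^j\omega)$, so by (10) it moves $y$ to $y_{j+1}$. The first half of an epoch therefore raises $u+\theta y$ by at least

$$\theta N\,\frac{\sqrt3\,\bar p\alpha}{2\sqrt m}=\frac{5\sqrt3}{4}\,\frac\alpha r>\frac{2\alpha}r .$$

In the second half the gradients are $(2\epsilon a_i,0)$, and (11) bounds the fall by $2\alpha/r$. This closes the induction and gives $\|\nabla f\|\ge2\epsilon$ throughout. ∎

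## APPENDIX D: PROOF OF THEOREM 5

The hypotheses imply $\epsilon^2\le L\Delta/128$, so we may use $\psi$ from Appendix C with $r=2$. We again start at the origin.

**Part (i).** Put $K=G/4$, $\mu=L/40$ and $R=K/\mu$. Let $\phi$ be a triangular wave of period $2R$, with range $[K,2K]$ and slopes $\pm\mu$. Let $Q'=\phi$, and define

$$f_i(a,b)=\psi(a+b)+s_i\big(Q(a)-Q(b)\big),$$

where $q$ of the $s_i$ equal $1$, another $q$ equal $-1$, and the rest are zero. Then $f=\psi(a+b)$, each component is $L$-smooth, and $\|\nabla f_i\|\le\sqrt2(2\epsilon+2K)\le G$.

Let $v$ be the unit vector parallel to $(\phi(b),\phi(a))$. It lies within $45^\circ$ of $(1,1)$, and $\langle v,\nabla f_i\rangle=\langle v,\nabla f\rangle$ for every $i$. So (A2) holds with $r=1$ and $\sigma=0$.

In an epoch with step $\gamma$, either coordinate follows

$$c_{j+1}=c_j-\gamma\delta_j-\gamma\varsigma_j\phi(c_j),\qquad 0\le\delta_j\le2\epsilon,$$

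where $(\varsigma_j)$ is a permutation of $(s_i)$. Its total movement in the epoch is at most $\gamma(4qK+2m\epsilon)\le10K/L=R/4$.

Call the middle half of an interval on which $\phi'=-\mu$ a *gate*. An epoch that starts in a gate stays inside that interval. Writing $\phi_j=\phi(c_j)$, we then have

$$\phi_{j+1}=(1+\gamma\mu\varsigma_j)\phi_j+\gamma\mu\delta_j .$$

The product of all $m$ factors is $(1-\gamma^2\mu^2)^q\le1-q\gamma^2\mu^2/2$, whatever their order. Every partial product is at most $e^{q\gamma\mu}\le3/2$. Since $\phi_1\ge K$,

$$c_1-c_{m+1}=\frac{\phi_{m+1}-\phi_1}{\mu}\le3\gamma m\epsilon-\frac{q\gamma^2\mu K}2\le\frac{9m^2\epsilon^2}{2q\mu K}=\frac{720\,m^2\epsilon^2}{qLG}=:\kappa .$$

Suppose $\|\nabla f(x_{t,1})\|\le\epsilon$. Then $a+b<-\Delta/(4\epsilon)$, so one coordinate lies below $-X$, where $X=\Delta/(8\epsilon)\ge8R$. The interval $(-X,0)$ contains at least $X/(2R)-2\ge X/(4R)$ gates.

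For each such gate, consider the last epoch before $t$ that starts above it. The next epoch starts at most $R/4$ below the top of the gate, whose length is $R/2$. At least $R/(4\kappa)$ epochs must then start inside the gate before one starts below it. The gates are disjoint, so

$$t-1\ge\frac X{16\kappa}=\frac{q\,GL\Delta}{92160\,m^2\epsilon^3}.$$

**Part (ii).** If $\gamma m\ge200\epsilon/(LG)$, use (12) with $d=2$, $K=G$ and $Y=\gamma mG/4\ge50\epsilon/L$. The gradients in the second and fourth quarters have norm at most $9\epsilon\le G$. SGD follows the same cycle as in Appendix C, so $\|\nabla f\|=2\epsilon$ forever.

Otherwise take $f_i=\psi(u)$ for all $i$. Each epoch lowers $u$ by at most $2\epsilon\gamma m<400\epsilon^2/(LG)$. Passing $-\Delta/(4\epsilon)$ therefore takes more than $GL\Delta/(1600\epsilon^3)$ epochs. ∎
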